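\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\alarm}{\textnormal{alarm}}

\title{Monitoring Differential Privacy over Time:\\ A Short Proof and a Sharp Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mechanism that is updated during deployment has to be audited repeatedly. Askin, Kutta and Dette proposed a monitor that draws $n$ samples per database at each of $T$ times. Their main theorem asserts that, for $T$ polynomial in $n$, it asymptotically keeps its false alarm level and detects every violation. We give a short proof that uses neither a central limit theorem nor a tightness argument. The samples are embedded in one Brownian path, and the linear part of the detector is bounded directly by the functional that defines its threshold. The argument also shows that the original statement needs a correction. The detection guarantee holds as stated. The false alarm guarantee holds for all mechanisms if and only if $T=o(n)$, and otherwise it already fails for the Laplace mechanism. If the variance is estimated from a separate sample, the same proof gives both guarantees for all polynomial horizons.
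\end{abstract}

\section{Introduction}

Auditors for differential privacy (DP) \cite{DMNS} search for statistical evidence that an implementation leaks more than it should \cite{StatDP}. Askin, Kutta and Dette \cite{AKD} extended this task to algorithms that change over time. Their monitor, ReTiDP, computes one studentized statistic per time point and sums these statistics over all windows of consecutive times. It raises an alarm when a weighted sum exceeds a quantile of a Brownian functional $D$.

The justification of this rule is \cite[Theorem 1]{AKD}. Its proof goes through weak convergence in a H\"older space. It combines a tightness criterion from \cite{RS09}, checked by an argument from \cite{KD}, with Lindeberg's theorem, several approximating processes and a gluing construction across the modification times.

A bound on false alarms, however, is only an inequality, and it can be had without a limit theorem. After linearization, each time point contributes $2n$ weighted coin flips. We generate them by letting a Brownian motion leave one interval after another. Since $n$ is large, \emph{no single time point} uses noticeably more Brownian time than expected. The same is then true of every window, and the definition of $D$ bounds all window sums at once.

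What remains is the linearization error. Its mean is of order $n^{-1/2}$ and adds up to a drift of order $\sqrt{T/n}$. This drift is overlooked in \cite{AKD}, and it makes the false alarm claim incorrect unless $T=o(n)$. The theorem therefore cannot be proved verbatim. We prove each of its two parts for all the horizons on which that part is true.

\subsection*{Main contributions}

We provide
\begin{itemize}
\item[(i)] a short proof of the detection guarantee for all polynomial horizons and of the false alarm guarantee for $T=o(n)$, including the cases of bounded $T$ and vanishing variance that the proof in \cite{AKD} omits,
\item[(ii)] counterexamples to the false alarm guarantee for every other horizon allowed in \cite{AKD},
\item[(iii)] a small change to the monitor under which the original statement holds in full.
\end{itemize}

Section \ref{s:back} lists the facts that we use, and Section \ref{s:main} states the results. Section \ref{s:ex} treats the Laplace mechanism. Earlier work is discussed in Section \ref{s:rel}, and Section \ref{s:con} concludes. The main theorem is proved in Appendix \ref{a:main}.

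\section{Background}\label{s:back}

This section recalls the privacy notion and states the textbook results on which the proofs rest.

\subsection{Differential privacy}

Fix $\varepsilon>0$ and put $\lambda:=e^\varepsilon>1$. A randomized algorithm $A$ is $\varepsilon$-DP if
$\PP(A(x)\in\mathcal E)\le\lambda\,\PP(A(x')\in\mathcal E)$
for all events $\mathcal E$ and all databases $x,x'$ that differ in one entry. The auditor tests this inequality for one fixed tuple $(x,x',\mathcal E)$.

\subsection{Tail bounds}

If $\xi_1,\dots,\xi_m$ are independent and each takes values in an interval of length $\ell$, Hoeffding's inequality \cite{Hoeffding} states that
\begin{equation}\label{e:hoef}
\PP\Big(\Big|\sum_{i=1}^m(\xi_i-\EE\xi_i)\Big|>y\Big)\le 2e^{-2y^2/(m\ell^2)},\qquad y>0.
\end{equation}
Next, let $\eta_1,\eta_2,\dots\ge0$ be i.i.d.\ with mean $1$ and a finite exponential moment. Chernoff's bound gives, for each $\delta>0$, a constant $c>0$ with
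\begin{equation}\label{e:cher}
\PP\big(\eta_1+\dots+\eta_n>(1+\delta)n\big)\le e^{-cn}.
\end{equation}
This is Markov's inequality, since $\EE e^{h(\eta_1-1-\delta)}<1$ for small $h>0$.

\subsection{The standard Brownian motion}\label{s:bm}

We use the following properties of a standard Brownian motion (sBm) $W$; see \cite[Chapters 1--2]{MP}.
\begin{itemize}
\item[(B1)] For $r,s>0$, the exit time $\eta$ of $W$ from $(-r,s)$ has mean $rs$. The variable $W(\eta)$ has the centered law on $\{-r,s\}$, whose variance is also $rs$. Moreover, $\eta$ has a finite exponential moment, because $\PP(\eta>k)\le\PP(|W(1)|<r+s)^k$ for $k\in\mathbb N$.
\item[(B2)] The increments of $W$ after a finite stopping time form an sBm that is independent of the past. For $H>0$, the process $u\mapsto W(Hu)/\sqrt H$ is an sBm.
\item[(B3)] On $[0,1]$, almost every path takes positive values and is H\"older continuous of every order below $1/2$. The bridge $(W(u)-uW(1))_{0\le u\le1}$ is independent of $W(1)$.
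\end{itemize}
Property (B3) serves only to check that the threshold is finite and has the intended tail probability.

\section{Guarantees for the privacy monitor}\label{s:main}

\noindent\textbf{Overview} Section \ref{s:meth} restates the model and the monitor of \cite{AKD}. Section \ref{s:theo} gives the main theorem, followed by the results on long horizons.

\subsection{Outline of the monitor}\label{s:meth}

\noindent\textbf{The evolving algorithm} Let $A_t$ be the algorithm in use at time $t\in\{1,\dots,T\}$, and set
\[
a_t:=\PP(A_t(x)\in\mathcal E),\qquad b_t:=\PP(A_t(x')\in\mathcal E),\qquad p_t:=a_t-\lambda b_t.
\]
As in \cite{AKD}, the condition $\max_tp_t\le0$ is called NPVT (no privacy violation over time).

\medskip
\noindent\textbf{The statistics} At time $t$ the analyst draws $X_{i,t}\sim A_t(x)$ and $Y_{i,t}\sim A_t(x')$ for $i=1,\dots,n$. All draws are independent. Let $\hat a_t$ and $\hat b_t$ be the fractions of the two samples that fall in $\mathcal E$. With $V(a,b):=a(1-a)+\lambda^2b(1-b)$, define
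\[
\hat p_t:=\hat a_t-\lambda\hat b_t,\qquad \hat V_t:=V(\hat a_t,\hat b_t),\qquad Z_t:=\frac{\sqrt n\,\hat p_t}{\hat V_t^{1/2}}.
\]
Thus $Z_t$ is the ratio $\hat p_t/\hat\sigma_t$ of \cite{AKD}. We keep their convention $0/0=0$, and we read $y/0$ as $\pm\infty$ according to the sign of $y\neq0$.

\medskip
\noindent\textbf{The detector} Fix $\beta\in[0,1/2)$. A \emph{window} is a nonempty set $I\subset\{1,\dots,T\}$ of consecutive times. For $z=(z_1,\dots,z_T)$ put
\[
S(z):=\max_I\frac1{w(I)}\sum_{t\in I}z_t,\qquad w(I):=|I|^\beta\,T^{1/2-\beta}.
\]
The map $S$ is subadditive and nondecreasing in each coordinate, and
\begin{equation}\label{e:w}
\sqrt{|I|}\le w(I)\le\sqrt T.
\end{equation}
The detector $\widehat D(\tau)$ of \cite{AKD} is the same maximum for $z=Z$, restricted to windows that end at $\tau$. Hence $S(Z)=\max_\tau\widehat D(\tau)$.

\medskip
\noindent\textbf{The threshold} For $f:[0,1]\to\mathbb R$ let
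\[
D(f):=\sup_{0\le u<v\le1}\frac{f(v)-f(u)}{(v-u)^\beta},
\]
and write $D:=D(B)$ for an sBm $B$. Given $\alpha\in(0,1)$, let $q$ be the upper $\alpha$-quantile of $D$. The event that the monitor reports a violation at some time is
\[
\alarm:=\{S(Z)>q\}.
\]
A value $Z_t=+\infty$ counts as an alarm at time $t$, so $\infty-\infty$ never has to be evaluated.

\subsection{Theoretical analysis}\label{s:theo}

\noindent\textbf{Model specifications} We work in the setting of \cite{AKD}. The algorithm is modified at times $1<t_1<\dots<t_K<T$, where $K\ge0$ and $t_k=\lfloor T\theta_k\rfloor$ for fixed $0<\theta_1<\dots<\theta_K<1$. These times cut the horizon into $K+1$ \emph{periods}. The algorithm used in each period does not depend on $n$.

\begin{assumption}\label{ass}
As $n\to\infty$, the horizon $T=T(n)$ satisfies $T/n^\rho\to\kappa$ for some $\rho\ge0$ and $\kappa\in(0,\infty)$.
\end{assumption}

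\noindent\textbf{Main results} Under this assumption, $T=o(n)$ is equivalent to $\rho<1$.

\begin{theorem}\label{t:main}
Let Assumption \ref{ass} hold.
\begin{itemize}
\item[i)] If NPVT holds and $\rho<1$, then $\limsup_{n\to\infty}\PP(\alarm)\le\alpha$.
\item[ii)] If NPVT fails, then $\lim_{n\to\infty}\PP(\alarm)=1$, for every $\rho\ge0$.
\end{itemize}
\end{theorem}

Theorem 1 of \cite{AKD} is this statement without the condition $\rho<1$. The next result shows that the condition cannot be weakened, whatever $\alpha$, $\beta$, $\varepsilon$ and $\kappa$ are. Call a time $t$, and the period containing it, \emph{critical} if $a_t=\lambda b_t>0$.

\begin{theorem}\label{t:long}
Let Assumption \ref{ass} hold with $\rho\ge1$.
\begin{itemize}
\item[i)] If NPVT holds and $3a_t>\lambda+1$ in all critical periods (in particular, if there are none), then $\limsup_{n\to\infty}\PP(\alarm)\le\alpha$.
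\item[ii)] If $\rho>1$, NPVT holds and $3a_t<\lambda+1$ in some critical period, then $\PP(\alarm)\to1$.
\item[iii)] For every $\alpha'<1$ there are an $\varepsilon$-DP algorithm, which is never modified, and a tuple $(x,x',\mathcal E)$ such that $\liminf_{n\to\infty}\PP(\alarm)>\alpha'$.
\end{itemize}
\end{theorem}

For $\rho>1$, parts i) and ii) decide every individual instance in which no critical period has $3a_t=\lambda+1$. We do not classify the remaining borderline instances one by one.

The failure is caused by the dependence between the numerator and the denominator of $Z_t$. Removing this dependence restores the original statement.

\begin{corollary}\label{c:split}
Let Assumption \ref{ass} hold, and compute each $\hat V_t$ from a second, independent sample of $n$ runs per database. Then both parts of Theorem \ref{t:main} hold for every $\rho\ge0$, with the same threshold $q$.
\end{corollary}

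\noindent\textbf{Detection delay} The proof of Theorem \ref{t:main} ii) also locates the alarm. Suppose that a period has $p_t=p>0$. With probability tending to $1$, the detector exceeds $q$ at most
\begin{equation}\label{e:delay}
m_n:=\Big(\frac{2\lambda q\,T^{1/2-\beta}}{p\sqrt n}\Big)^{1/(1-\beta)}
\end{equation}
steps after the start of that period. This is the rate in \cite[Theorem 2]{AKD}.

\section{An example}\label{s:ex}

\noindent\textbf{Laplace mechanism} Let $A$ return the sum of the entries of $x\in[0,1]^m$ plus Laplace noise of scale $1/\varepsilon$. This algorithm is $\varepsilon$-DP \cite{DMNS}. Take $A_t=A$ for all $t$, and choose $x=(0,\dots,0)$, $x'=(1,0,\dots,0)$ and $\mathcal E=(-\infty,-s]$ with $s\ge0$. Then
\[
a_t=\tfrac12e^{-\varepsilon s},\qquad b_t=\tfrac12e^{-\varepsilon(s+1)}.
\]
Every time is critical, and $3a_t\le3/2<\lambda+1$. By Theorem \ref{t:long} ii), if $\rho>1$ the monitor rejects this correct mechanism with probability tending to $1$.

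The choice $\varepsilon=1$, $s=0$ is scenario (a) of \cite{AKD} before its modification. The experiments there use $T=100$ and $n=750$, so they do not probe the long horizons on which the failure occurs.

\section{Related work}\label{s:rel}

The closest work is \cite{AKD}, to which the model, the monitor, the two guarantees and the delay rate are due. The gap in their proof is in Appendix D of that paper. There $\EE[C_1-C_2]^2$ is evaluated as the sum of the second moments of the summands of $C_1-C_2$. These summands are independent but not centered. Up to truncation they are our $R_t/\sqrt T$ in a critical period, and by Lemma \ref{l:bias} the omitted cross terms are in general of order $T/n$.

\medskip
\noindent\textbf{H\"olderian invariance principles} This theory starts with Lamperti \cite{Lamperti}. Triangular arrays are treated by Ra\v ckauskas and Suquet \cite{RS03} and, in Besov spaces, by Giraudo and Sharipov \cite{GS}. K\"ohne and Mies \cite{KM} reach the critical modulus of continuity. Such theorems can handle the linear part of the detector, but their proofs need finite-dimensional convergence and a tightness estimate across all scales. We use none of them. Lemma \ref{l:embed} replaces both steps by a union bound over the $T$ time points.

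\medskip
\noindent\textbf{Embedding} Representing a random walk by a stopped Brownian motion is Skorokhod's idea \cite{Skorokhod}. Combining it with concentration of the stopping times and continuity of the path is a classical route to invariance principles; see \cite{Strassen,Obloj} and \cite[Chapter 5]{MP}. Lemma \ref{l:embed} is a variant of this method. Our observation is that here the duration of each individual step concentrates, so that a direct comparison with $D$ can replace the approximation of one path by another.

\medskip
\noindent\textbf{Bias under aggregation} The bias of order $n^{-1/2}$ in studentized means of skewed data is classical \cite{Hall}, and so is sample splitting. That such a bias limits the number of batches one may average is well known in distributed estimation \cite{ZDW,RN}. We are not aware of an earlier account of its effect on the monitor of \cite{AKD}.

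\section{Conclusion}\label{s:con}

The guarantees of ReTiDP follow from Brownian exit times and two elementary tail bounds. The only obstacle on long horizons is the bias of the studentized statistic. An analyst should therefore either keep $T$ small relative to $n$ or estimate the variance from separate runs.

\appendix
\section*{Appendix}

Throughout, $n$ is sufficiently large, and $c,C$ are positive constants that may change between occurrences. The pairs $(a_t,b_t)$ take at most $K+1$ fixed values, so all constants can be chosen independently of $n$ and $t$.

\section{Proof of Theorem \ref{t:main}}\label{a:main}

\noindent\textbf{Preliminary considerations} We first check, by a standard conditioning argument, that
\begin{equation}\label{e:q}
0<q<\infty\qquad\text{and}\qquad\PP(D\ge q)=\alpha.
\end{equation}
By (B3) we have $0<D<\infty$ almost surely, so it suffices to rule out an atom at any $y>0$. Fix the bridge $B^0(u)=B(u)-uB(1)$ and put $f_z(u):=B^0(u)+zu$. By (B3), the ratio defining $D(f_z)$ extends continuously by $0$ to $u=v$. If $D(f_z)=y$, the supremum is therefore attained at some $u<v$, and so $D(f_{z'})>y$ for all $z'>z$. Thus at most one $z$ satisfies $D(f_z)=y$. Since $B=f_{B(1)}$, with $B(1)$ normal and independent of $B^0$, we get $\PP(D=y)=0$.

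Next, define
\[
\Delta_t:=\max\{|\hat a_t-a_t|,|\hat b_t-b_t|\},\qquad G_t:=\{\Delta_t\le n^{-1/3}\},\qquad G:=\bigcap_{t=1}^TG_t.
\]
The binomial variance formula and \eqref{e:hoef} give
\begin{equation}\label{e:G}
\EE\Delta_t^2\le 1/n,\qquad \PP(G_t^c)\le Ce^{-2n^{1/3}}.
\end{equation}
As $T$ grows polynomially, $\PP(G)\to1$.

\medskip
\noindent\textbf{Proof of part ii)} Take a period with $p_t=p>0$. On $G$ we have $\hat p_t\ge p/2$ throughout this period. Since $\hat V_t\le\lambda^2$, it follows that $Z_t\ge p\sqrt n/(2\lambda)$. The window $I$ formed by the first $m$ times of the period then satisfies
\[
\frac1{w(I)}\sum_{t\in I}Z_t\ge\frac{p\sqrt n\,m^{1-\beta}}{2\lambda\,T^{1/2-\beta}}.
\]
This exceeds $q$ for $m=\lfloor m_n\rfloor+1$, with $m_n$ from \eqref{e:delay}. Such a window fits into the period, because $m_n/T\to0$ while the period covers at least a fixed fraction of the horizon. Hence $\PP(\alarm)\ge\PP(G)\to1$. \qed

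\medskip
From now on we assume NPVT. The condition $\rho<1$ is used only in the last step.

\medskip
\noindent\textbf{Linearization} At a critical time we have $0<b_t\le1/\lambda<1$, so $\sigma_t^2:=V(a_t,b_t)>0$. Since $V$ is Lipschitz on $[0,1]^2$, we have $\hat V_t\ge\sigma_t^2/2$ and $|\sigma_t\hat V_t^{-1/2}-1|\le C\Delta_t$ on $G_t$. Put
\[
L_t:=\frac{\sqrt n\,\hat p_t}{\sigma_t}=\frac{\sqrt n}{\sigma_t}\big[(\hat a_t-a_t)-\lambda(\hat b_t-b_t)\big],
\qquad
R_t:=L_t\big(\sigma_t\hat V_t^{-1/2}-1\big)\,\II_{G_t}.
\]
Then $Z_t=L_t+R_t$ on $G_t$, and $|R_t|\le C\sqrt n\,\Delta_t^2\,\II_{G_t}$.

At all other times put $L_t=R_t=0$. At such a time either $a_t=b_t=0$ or $p_t<0$, and in both cases $Z_t\le0$ almost surely on $G_t$.

Write $\mu_t:=\EE R_t$. The definition of $G_t$ and \eqref{e:G} give, for all $t$,
\begin{equation}\label{e:R}
|R_t|\le Cn^{-1/6},\qquad|\mu_t|\le Cn^{-1/2}.
\end{equation}
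On $G$ we have $Z_t\le L_t+R_t$ for all $t$, and therefore
\begin{equation}\label{e:dec}
S(Z)\le S(L)+S(R-\mu)+S(\mu).
\end{equation}

\noindent\textbf{The linear part} The following comparison is the core of the proof.

\begin{lemma}\label{l:embed}
For every $\delta>0$ there is a $c>0$ such that, for all $y\in\mathbb R$,
\[
\PP\big(S(L)>y\big)\le\PP\big(\sqrt{1+\delta}\,D>y\big)+Te^{-cn}.
\]
\end{lemma}

\begin{proof}
At a critical time, $\sqrt n\,L_t$ is the sum of the $2n$ independent centered variables
\[
\frac{\II\{X_{i,t}\in\mathcal E\}-a_t}{\sigma_t},\qquad
-\lambda\,\frac{\II\{Y_{i,t}\in\mathcal E\}-b_t}{\sigma_t},\qquad i=1,\dots,n.
\]
Each takes at most two values, and for each $i$ the two variances add up to $1$. Using (B1) and (B2), we generate all these variables, in the order of $t$, as the increments of one sBm $W$ between successive exit times. A variable that is identically zero takes no time, and neither does a noncritical $t$. Only the law of $L$ matters, so we may assume that
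\[
\sqrt n\,L_t=W(s_t)-W(s_{t-1}),\qquad 0=s_0\le s_1\le\dots\le s_T.
\]
Each $s_t-s_{t-1}$ is either zero or a sum of $n$ i.i.d.\ durations with mean $1$ and a finite exponential moment. The law of these durations depends only on $(a_t,b_t)$. By \eqref{e:cher}, outside an event of probability at most $Te^{-cn}$,
\begin{equation}\label{e:clock}
s_t-s_{t-1}\le(1+\delta)n\qquad\text{for all }t.
\end{equation}
Let $H:=(1+\delta)nT$ and consider the sBm $B(u):=W(Hu)/\sqrt H$. Under \eqref{e:clock} we have $s_T\le H$, and every window $I=\{j+1,\dots,k\}$ satisfies $(s_k-s_j)/H\le|I|/T$. As $D(B)\ge0$, the definition of $D(B)$ yields
\[
\sum_{t\in I}L_t=\sqrt{\frac Hn}\,\Big[B\Big(\frac{s_k}H\Big)-B\Big(\frac{s_j}H\Big)\Big]
\le\sqrt{(1+\delta)T}\,\Big(\frac{|I|}T\Big)^{\beta}D(B)=\sqrt{1+\delta}\;w(I)\,D(B).
\]
Thus \eqref{e:clock} implies $S(L)\le\sqrt{1+\delta}\,D(B)$.
\end{proof}

\noindent\textbf{The remainder} The $R_t$ are independent, and there are at most $T^2$ windows. By \eqref{e:w}, \eqref{e:R} and \eqref{e:hoef}, for every $\delta>0$,
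\begin{equation}\label{e:rem}
\PP\big(S(R-\mu)>\delta\big)\le\sum_I\PP\Big(\sum_{t\in I}(R_t-\mu_t)>\delta\sqrt{|I|}\Big)\le2T^2e^{-c\delta^2n^{1/3}}\to0.
\end{equation}

\noindent\textbf{Last step} By \eqref{e:w} and \eqref{e:R}, we have $S(\mu)\le\sqrt T\max_t|\mu_t|\le C\sqrt{T/n}$. If $\rho<1$, this gives
\begin{equation}\label{e:drift}
\limsup_{n\to\infty}S(\mu)\le0.
\end{equation}
Combining \eqref{e:dec}, \eqref{e:rem}, \eqref{e:drift} and Lemma \ref{l:embed}, we obtain for every $\delta>0$
\[
\limsup_{n\to\infty}\PP(\alarm)\le\limsup_{n\to\infty}\PP\big(S(L)>q-2\delta\big)\le\PP\big(\sqrt{1+\delta}\,D>q-2\delta\big).
\]
As $\delta\downarrow0$, the right side tends to $\PP(D\ge q)$, which equals $\alpha$ by \eqref{e:q}. This proves part i). \qed

\medskip
The proof shows that, under NPVT, the level is kept for any $\rho$ as soon as \eqref{e:drift} holds.

\section{Proof of Theorem \ref{t:long}}

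We begin by computing the bias to leading order.

\begin{lemma}\label{l:bias}
At a critical time, $\sqrt n\,\mu_t=\gamma(a_t)+o(1)$, where
\[
\gamma(a):=\frac{(\lambda-1)(\lambda+1-3a)}{2\sqrt a\,(\lambda+1-2a)^{3/2}}.
\]
\end{lemma}

\begin{proof}
We drop the index $t$ from $a_t,b_t,\sigma_t$ and write $\xi:=\hat a_t-a$ and $\zeta:=\hat b_t-b$. On $G_t$, Taylor's formula gives
\[
\sigma\hat V_t^{-1/2}-1=-\frac{(1-2a)\xi+\lambda^2(1-2b)\zeta}{2\sigma^2}+O(\Delta_t^2).
\]
Hence $|R_t-Q\,\II_{G_t}|\le C\sqrt n\,\Delta_t^3\,\II_{G_t}\le Cn^{1/6}\Delta_t^2$, where
\[
Q:=-\frac{\sqrt n}{2\sigma^3}\,(\xi-\lambda\zeta)\big[(1-2a)\xi+\lambda^2(1-2b)\zeta\big].
\]
Since $|Q|\le C\sqrt n$, the bounds \eqref{e:G} imply $\mu_t=\EE Q+O(n^{-5/6})$. The variables $\xi$ and $\zeta$ are independent and centered, with variances $a(1-a)/n$ and $b(1-b)/n$. Therefore
\[
\sqrt n\,\EE Q=\frac{\lambda^3b(1-b)(1-2b)-a(1-a)(1-2a)}{2\sigma^3}.
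\]
Substituting $b=a/\lambda$ gives $\sigma^2=a(\lambda+1-2a)$ and turns the numerator into
\[
a\big[(\lambda-a)(\lambda-2a)-(1-a)(1-2a)\big]=a(\lambda-1)(\lambda+1-3a).\qedhere
\]
\end{proof}

\noindent\textbf{Part i)} By Lemma \ref{l:bias}, $\mu_t<0$ at all critical times for large $n$. At all other times $\mu_t=0$. So \eqref{e:drift} holds, and Appendix \ref{a:main} gives the claim.

\medskip
\noindent\textbf{Parts ii) and iii)} Let $I$ be a critical period, with $a_t=a$ for $t\in I$, and set
\[
M:=\frac1{\sqrt T}\sum_{t\in I}(L_t+R_t).
\]
The summands are independent. Each has variance at most $(1+Cn^{-1/6})^2\le2$, by \eqref{e:R} and $\operatorname{Var}L_t=1$. Together with $\EE L_t=0$ and Lemma \ref{l:bias}, this gives
\[
\operatorname{Var}M\le2,\qquad\EE M=\frac{|I|}T\sqrt{\frac Tn}\,\big(\gamma(a)+o(1)\big).
\]
On $G$ the summands equal $Z_t$. Since $q>0$ and $w(I)\le\sqrt T$, the event $G\cap\{M>q\}$ forces an alarm. Whenever $\EE M>q$, Chebyshev's inequality thus yields
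\begin{equation}\label{e:low}
\PP(\alarm)\ge\PP(G)-\frac2{(\EE M-q)^2}.
\end{equation}
In part ii) we can choose $I$ with $\gamma(a)>0$. Then $T/n\to\infty$ implies $\EE M\to\infty$, and the claim follows.

For part iii), take the Laplace mechanism of Section \ref{s:ex}, for which $|I|=T$ and $a=e^{-\varepsilon s}/2$. If $\rho>1$, part ii) applies. If $\rho=1$, then $\EE M\to\sqrt\kappa\,\gamma(a)$. Since $\gamma(a)\to\infty$ as $a\downarrow0$, we can fix $s$ so large that the right side of \eqref{e:low} has a limit greater than $\alpha'$. \qed

\section{Proof of Corollary \ref{c:split}}

Let $\hat a_t',\hat b_t'$ be the frequencies in the second sample, so that now $\hat V_t=V(\hat a_t',\hat b_t')$. Redefine $\Delta_t$ as the largest of the four deviations of $\hat a_t,\hat b_t,\hat a_t',\hat b_t'$ from their means. Then \eqref{e:G} still holds, and Appendix \ref{a:main} applies word for word. It remains to verify \eqref{e:drift} for every $\rho$.

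Write $G_t=F_t\cap F_t'$, where $F_t$ restricts the two deviations in the first sample and $F_t'$ those in the second. At a critical time, independence of the samples gives
\[
\mu_t=\EE\big[L_t\II_{F_t}\big]\cdot\EE\big[(\sigma_t\hat V_t^{-1/2}-1)\II_{F_t'}\big].
\]
The second factor is bounded. The first equals $-\EE[L_t\II_{F_t^c}]$, because $\EE L_t=0$. From $|L_t|\le C\sqrt n$ and \eqref{e:G} we conclude that
\[
S(\mu)\le\sqrt T\max_t|\mu_t|\le C\sqrt{nT}\,e^{-2n^{1/3}}\to0.
\]
This is \eqref{e:drift}, and the corollary follows. \qed

\end{document}
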